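# Polynomial-Time List Recovery of Non-Gaussian Latent Subspaces under Arbitrary Independent Noise of Bounded Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that recover latent directions from noisy linear mixtures usually rely on a statistic that the noise leaves unchanged, such as the third cumulant. We show that a variance bound suffices for list recovery. Let an observation in $\mathbb R^d$ have second-moment matrix at most the identity, and let it be the sum of independent noise and a signal in an unknown $k$-dimensional subspace. Suppose the signal is at distance at least $\gamma$ from the normal laws in every direction of that subspace. For fixed $k$, $\gamma$ and accuracy $\alpha$, an algorithm with polynomially many samples and arithmetic operations returns a polynomial-size list containing an $\alpha$-approximation of the subspace. The noise is otherwise arbitrary, no moment beyond the second is required, and a small total-variation misspecification is allowed. The list is unavoidable: with exponential loadings, one law can admit $d^{\Omega(1/\gamma^2)}$ separated directions. If two environments share the signal, have independent noises, and the signal has a bounded fourth moment, then $O(\log d)$ paired subjects select the correct subspaces. The exponents come from compactness arguments and are not explicit.

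## 1 Introduction

Measurements from a hospital, scanner or sequencing site contain a few biological programs and much unrelated variation. That variation is rarely Gaussian. It can be skewed, heavy-tailed and dependent across thousands of features.

FIRE (Anonymous, 2026) recovers program directions from a single environment by decomposing its third cumulant. Identification requires independent skewed loadings and noise with zero third cumulant. The whitening-free finite-sample guarantee also requires sub-Gaussian tails, which excludes the exponential loadings in that paper's own simulations. This raises a basic question. What can one environment reveal about its programs when nothing is known about the noise except its independence and its size?

The usual tools do not answer it. Arbitrary noise can cancel a prescribed cumulant of the signal. With only two moments, higher cumulants and moment generating functions need not exist. Searching for a non-Gaussian projection is also problematic, since maximizing a directional fourth moment is hard to approximate for general data under the exponential time hypothesis (Barak et al., 2012).

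We use a quantity that is finite for every law. Add Gaussian noise to the observation and consider the posterior covariance of the original observation. By Cramér's decomposition theorem, this matrix cannot stay constant as the noisy observation moves along the support of an independent non-Gaussian summand. We do not know how to compute the true posterior efficiently. We prove that an efficiently trained *calibrated* predictor inherits the property, and that a random contraction extracts the direction from it.

Our contributions are: (1) polynomial-time list recovery under a second-moment bound alone, for fixed subspace dimension, non-Gaussianity and accuracy; (2) recovery without a list from logarithmically many paired subjects, given independent noises and a fourth-moment bound on the signal; and (3) an unconditional lower bound showing that the exponent of the list size must grow as the signal weakens. The paper is theoretical and reports no experiments.

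## 2 Related Work

**Noisy independent component analysis.** Polynomial-time algorithms for independent component analysis (ICA) tolerate Gaussian noise of unknown covariance (Arora et al., 2012; Goyal et al., 2014). FIRE allows any noise with zero third cumulant. Anderson et al. (2015) treat heavy-tailed sources without noise. Jia et al. (2023) learn affine images of a cube under a small fraction of corruptions. These results give finer accuracy than ours within their models. They do not cover arbitrary noise added to every observation.

**Non-Gaussian subspaces and unknown noise.** Non-Gaussian component analysis assumes a Gaussian complement (Tan & Vershynin, 2018; Goyal & Shetty, 2019). The closest algorithmic work is Vempala & Xiao (2011), who factor a law into independent parts on orthogonal subspaces. Their theorem for a general complement assumes exact moment tensors and exact local optima. Our noise may also occupy the signal subspace. Gassiat et al. (2022) identify signals with lighter-than-Gaussian tails under unknown noise that splits into two independent blocks at a known partition. To our knowledge, no published algorithm works in polynomial time under only a variance bound on the noise. Returning a list when identification fails follows list-decodable learning (Charikar et al., 2017).

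**Calibration and localization.** Our training procedure is the boosting algorithm for multicalibration (Hébert-Johnson et al., 2018). Polynomial tests, and the moment bounds they imply, appear in Gopalan et al. (2022). Controlling posterior covariance by averaging over noise levels is an idea from stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022). Rounding by a Gaussian contraction comes from tensor decomposition (Ma et al., 2016). The new steps are that calibrated denoising removes heavy tails while approximately preserving independent summands (Lemma 5), and that a calibrated covariance must respond to every such summand (Lemma 8).

## 3 Method

### 3.1 Problem Setup and Notation

In FIRE, environment $e$ produces $u=A_eDa+\varepsilon$, with loadings $a$, dictionary $D$ and an unknown transform $A_e$. We write $\xi$ for the signal and assume throughout that
$$\mathbb E[uu^\top]\preceq I. \tag{1}$$
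This is a covariance bound after centering and rescaling.

The bounded-Lipschitz distance between two scalar laws is the largest difference in expectation over 1-Lipschitz functions bounded by one. A scalar variable is *$\gamma$-non-Gaussian* if its distance from every normal law, including point masses, is at least $\gamma$. Every non-normal law has this property for some $\gamma>0$. Multiplying the variable by $\lambda\in(0,1]$ leaves it $\lambda\gamma$-non-Gaussian.

**Definition (Program subspace).** A subspace $V\subset\mathbb R^d$ is a *$(\gamma,\eta)$-program subspace* of $u$ if there are independent random vectors $\xi\in V$ and $\varepsilon\in\mathbb R^d$ such that
$$\mathrm{TV}(u,\ \xi+\varepsilon)\le\eta,\qquad \mathbb E[\xi\xi^\top]\preceq I,$$
and $\langle v,\xi\rangle$ is $\gamma$-non-Gaussian for every unit $v\in V$. It is a *partial* program subspace if the last condition holds for at least one unit $v\in V$.

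Here TV is the total variation distance between laws. With independent loadings, each non-Gaussian program spans a program line, and the other programs count as noise. Their number is unrestricted. A group of $k$ dependent loadings is treated through the subspace it spans.

We write $P_V$ for orthogonal projection and $\mathrm{dist}(V,V')=\|P_V-P_{V'}\|$. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_p$ is the $L^p$ norm. The letters $g,g',g_i$ denote standard Gaussian vectors. We use the elementary bound $\mathrm{TV}(x+Lg,Lg)\le\|x\|/L$. Computation is in real arithmetic, with Gaussian sampling and symmetric eigendecomposition at polynomial cost.

### 3.2 Recovery by Calibrated Denoising

**Population object.** If $x=z+\sqrt\tau g$ has density $p$, direct differentiation gives the classical identity
$$\mathrm{Cov}(z\mid x)=\tau I+\tau^2\nabla^2\log p(x). \tag{2}$$
A constant posterior covariance therefore forces $x$ to be Gaussian. Cramér's theorem (Cramér, 1936) states that every independent summand of a normal variable is normal. Hence a non-Gaussian summand makes (2) vary, whatever else is added to it.

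**Estimator.** We replace conditional expectations by predictors that pass polynomial tests. Let $F$ be a vector of features computed from $y$ and from the prediction $f(y)$ itself. Fix a degree $r$ and put $\theta=2^{-r}d^{-2}$. We call $f$ *calibrated for $X$ against $F$* if
$$\big|\mathbb E[\ell_0(X-f(y))\,\ell_1(F)\cdots\ell_i(F)]\big|\le\theta \tag{3}$$
for all $0\le i\le r$ and all linear functionals $\ell_0,\dots,\ell_i$ of norm at most one.

The estimator first subtracts from $u$ a calibrated prediction made from a very noisy copy of $u$. The residual has light tails. The copy says little about $\xi$, so $\xi$ remains an approximately independent summand. The estimator then predicts the residual's first two moments at several noise levels. Finally, it differentiates the smoothed predicted covariance and contracts the derivative with a Gaussian vector. Appendix A gives the steps.

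### 3.3 Theory Summary

**Theorem 1 (List recovery under a variance bound).** Fix $k\ge1$ and $\gamma,\alpha\in(0,1)$. There are constants $\eta>0$ and $C<\infty$, depending only on $k,\gamma,\alpha$, and a randomized algorithm with the following guarantee. Let $d\ge\max(k,2)$ and let $u\in\mathbb R^d$ satisfy (1). Using at most $d^C$ independent samples and operations, the algorithm returns at most $d^C$ subspaces of dimension $k$. With probability at least $1-e^{-d}$, every $k$-dimensional $(\gamma,\eta)$-program subspace of $u$ is within distance $\alpha$ of a returned subspace.

The theorem has content even without the running time. A net of all directions has exponentially many elements. The theorem shows that polynomially many cover the program directions of all decompositions of a given law. Appendices B–D give the proof.

A second environment resolves the remaining ambiguity with very little pairing.

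**Corollary 2 (Selection from few paired subjects).** For $e=1,2$, let $u_e=A_eDa+\varepsilon_e$ satisfy (1), where $a\in\mathbb R^k$, $\varepsilon_1$ and $\varepsilon_2$ are centered and mutually independent. Suppose $V_e=\mathrm{range}(A_eD)$ has dimension $k$, the signal $A_eDa$ is $\gamma$-non-Gaussian in every unit direction of $V_e$, and $\mathbb E\|A_eDa\|^4\le\kappa$. Put $M=\mathbb E[u_1u_2^\top]$. For some $C=C(k,\gamma,\alpha,\kappa)$, an algorithm with $d^C$ unpaired samples per environment, $C\log d$ paired subjects and $d^C$ operations returns $\hat V_1,\hat V_2,\hat M$ such that, with probability at least $2/3$,
$$\mathrm{dist}(\hat V_e,V_e)\le\alpha\quad(e=1,2),\qquad\|\hat M-M\|_F\le\alpha.$$

Without such side information, a long list is necessary.

**Proposition 3 (Necessary list size).** There is a universal $\gamma_0>0$ such that the following holds for all integers $d\ge s\ge1$. A vector of $d$ independent unit-variance Laplace variables has at least $d^{s/2}/(2s)^s$ distinct $(\gamma_0/\sqrt{2s},\,0)$-program lines, at pairwise distance at least $\sqrt3/2$. Each has a centered exponential loading. Consequently, for $k=1$ and $\alpha\le0.4$, the exponent in Theorem 1 must be $\Omega(\gamma^{-2})$ as $\gamma\to0$.

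## 4 Discussion

A condition such as zero third cumulant does two jobs. It makes the directions computable, and it says which directions belong to the signal. At fixed signal strength and accuracy, Theorem 1 shows that a variance bound does the first job. Proposition 3 shows that it cannot do the second. Corollary 2 assigns the second job to a small paired cohort, while the large sample remains unpaired.

Some bound on noise size is needed. Under the density proportional to $e^{-\|x\|}$, whose covariance is $(d+1)I$, every direction carries an independent standard exponential summand (Appendix F).

## 5 Limitations

The subspace dimension, non-Gaussianity and accuracy are fixed as $d$ grows. We obtain no explicit bound on $C$ or $\eta$, and the algorithm is not proposed for practical use. In particular, we do not obtain FIRE's $\sqrt{d/N}$ rate, which remains the stronger guarantee under its assumptions. The list may contain subspaces that carry no program. Under misspecification, the observed law must still satisfy (1).

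## 6 Conclusion

Independent noise of bounded variance cannot hide a fixed-strength, low-dimensional non-Gaussian signal from polynomial-time list recovery. Skewness, higher moments and assumptions on the shape of the noise are unnecessary for this purpose. Explicit exponents remain open, as does the question of whether order $\gamma^{-2}$ is attainable for exponential loadings.

## A Algorithm Pseudocode

The parameters $L\ge1$ and $n,r,T\in\mathbb N$ are chosen in the proofs and do not depend on $d$. Steps 1–4 produce one vector. Every training call uses fresh samples. Once trained, a predictor is a fixed function, and expectations refer to new draws.

**Step 1: Remove the tails.** Set $u^\circ=u\,\mathbf 1\{\|u\|\le L\sqrt d\}$ and $y=u^\circ+Lg$. Train $m(y)$, with values in the ball of radius $L\sqrt d$, to be calibrated for $u^\circ$ against $(y,m(y))$. Put $u'=u^\circ-m(y)$.

**Step 2: Form the noise levels.** With independent $g_i$, let $\tilde u_i=u'+\sqrt n\,g_i$ and $y_j=j^{-1}\sum_{i\le j}\tilde u_i$ for $n\le j\le2n$. The noise variance in $y_j$ is $n/j\in[1/2,1]$. For $j>n$,
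$$y_{j-1}=y_j+\sigma_jg',\qquad\sigma_j^2=\frac n{j(j-1)},\qquad\tilde u_j=y_j-(j-1)\sigma_jg', \tag{4}$$
where $g'$ is independent of $(u',y_j)$. For a function $G$ attached to level $j-1$, write $\bar G(y)=\mathbb E\,G(y+\sigma_jg)$. With $\mathrm{He}_i$ the Hermite tensor of order $i$,
$$\bar G(y_j)=\mathbb E[G(y_{j-1})\mid u',y_j],\qquad\nabla^i\bar G(y)=\sigma_j^{-i}\,\mathbb E[G(y+\sigma_jg)\otimes\mathrm{He}_i(g)]. \tag{5}$$

**Step 3: Predict two moments.** For $j=n,\dots,2n$ in order, train a bounded predictor $X_j=(m_j,Q_j)$ of $X=(u',u'u'^\top)$ from $y_j$, with $Q_j$ symmetric. Define $\Sigma_j=Q_j-m_jm_j^\top$. Let $P_j^+$ and $P_j^-$ be its spectral projections for eigenvalues above $n$ and below $0$, and set
$$S_j=\Sigma_j(I-P_j^+-P_j^-),\qquad\text{so that}\quad0\preceq S_j\preceq nI.$$
Calibrate $X_j$ against the concatenation of $y_j,X_j,P_j^+,P_j^-$ and, when $j>n$, the inherited features
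$$\nabla^i\bar X_{j-1}(y_j),\quad\nabla^i\bar S_{j-1}(y_j)\quad(0\le i\le r),\qquad\Psi_j(y_j)=\mathbb E[P_{j-1}^+(\tilde u_j-m_{j-1})\mid y_j].$$

**Step 4: Contract the derivative.** Choose $j$ uniformly from $\{n+1,\dots,2n\}$ and draw one $y_j$. Compute symmetric Monte Carlo estimates $\hat H_i$ of $H_i=(\sigma_j/n)\,\partial_i\bar S_{j-1}(y_j)$, for $i\le d$. Draw $g\in\mathbb R^d$. Let $v$ be a unit eigenvector of $\sum_i\langle g,e_i\rangle\hat H_i$ whose eigenvalue has largest modulus. Return the normalization $w$ of $(v^\top\hat H_iv)_{i\le d}$, or any unit vector if this vector is zero.

**Step 5: Grow a subspace.** Start from $W=\{0\}$. Repeat $T$ times: apply Steps 1–4 to $((I-P_W)u+g)/\sqrt2$ and add the output to $W$. Return a uniformly random $k$-dimensional subspace of $W$. If $\dim W<k$, return any $k$-dimensional subspace.

**Step 6: Form the list.** Collect the outputs of polynomially many independent runs of Step 5.

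## B Calibration and Tail Removal

**Lemma 4 (Calibration by boosting).** Let $R\ge1$ and $0<t<1$. Suppose $(X,y)$ can be sampled and $X$ lies in a centered Euclidean ball $\mathcal B$ of radius at most $R$. Let $\Phi$ be a computable feature map with $\mathbb E\sup_{b\in\mathcal B}\|\Phi(y,b)\|^2\le R^2$. With probability at least $1-t$, one can construct a $\mathcal B$-valued function $f$ such that
$$\big\|\mathbb E[(X-f(y))\,\Phi(y,f(y))^\top]\big\|_F\le t.$$
Training and evaluating $f$ take a number of samples, operations and calls to $\Phi$ polynomial in $R/t$ and the dimensions.

*Proof.* Start with $f=0$ and let $G$ be the matrix in the display. Estimate it from fresh samples by $\hat G$, with Frobenius error at most $t/4$. Stop if $\|\hat G\|_F\le3t/4$. Otherwise $Z=\hat G/\|\hat G\|_F$ satisfies $\langle Z,G\rangle\ge t/2$. Replace $f(y)$ by the projection onto $\mathcal B$ of
$$f(y)+\lambda Z\Phi(y,f(y)),\qquad\lambda=t/(2R^2).$$
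Projection does not increase the distance to $X$. Thus $\mathbb E\|X-f(y)\|^2$ falls by at least $\lambda t-\lambda^2R^2=t^2/(4R^2)$, and there are at most $4R^4/t^2$ updates. Chebyshev's inequality and a union bound give the sample count. Evaluating $f$ replays the updates, with one call to $\Phi$ for each. □

**Implementation of Steps 1 and 3.** Taking $\Phi=(1,F)^{\otimes r}$ turns the conclusion of Lemma 4 into (3). The targets are bounded by a polynomial in $d$, and every fixed moment of the features is polynomial in $d$.

By (4) and (5), each inherited feature is a Gaussian average of a computable function bounded by a polynomial in $d$, $\|y\|$ and $\|g\|$. Replace these averages by averages over $N$ stored Gaussian draws. The resulting change in $\Phi$, maximized over the predictor's value, has expectation at most $d^{O(1)}N^{-1/2}$. The second-moment hypothesis of Lemma 4 also holds in expectation over the draws. By Markov's inequality, polynomial $N$ and inverse-polynomial $t$ therefore give (3) for the exact features.

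Each level makes polynomially many calls to the preceding one, and the number of levels is constant. Hence all calibrations in Steps 1 and 3 hold with probability at least $1/2$, at total cost $d^{O(1)}$. We call such a run *good*.

We use the following consequence of Hölder's inequality twice. For even $p$ and $Y,Z\in L^p$,
$$\mathbb EY^p\le\mathbb E[ZY^{p-1}]+1\quad\Longrightarrow\quad\|Y\|_p\le\|Z\|_p+1. \tag{6}$$

**Lemma 5 (Tail removal).** Suppose (1) holds and the run is good.

(a) $\mathbb E[u'u'^\top]\preceq2I$, and $\|\langle v,u'\rangle\|_p\le3L\sqrt p$ for all unit $v$ and even $p\le r$.

(b) Let $0<\eta<1$ and $L=\sqrt k/\eta$. Every partial $(\gamma,\eta)$-program subspace of $u$ of dimension at most $k$ is a partial $(\gamma,3\eta)$-program subspace of $u'$.

*Proof.* (a) Write a subscript $v$ for the inner product with $v$. By (3),
$$\mathbb E(u'_v)^2=\mathbb E(u_v^\circ)^2-\mathbb Em_v^2-2\mathbb E[u'_vm_v]\le1+2\theta\le2.$$
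Put $\rho=y-m(y)=u'+Lg$. The variable $\rho_v$ is a functional of the features of norm $\sqrt2$, so $|\mathbb E[u'_v\rho_v^{p-1}]|\le2^{r/2}\theta\le1$. Hence $\mathbb E\rho_v^p\le\mathbb E[Lg_v\rho_v^{p-1}]+1$. By (6), $\|\rho_v\|_p\le L\sqrt p+1$. The claim follows from $u'=\rho-Lg$.

(b) Truncation changes $u$ with probability at most $L^{-2}\le\eta$. Thus $u'$ is within total variation $2\eta$ of
$$\xi+\varepsilon-m(\xi+\varepsilon+Lg).$$
Conditionally on $(\xi,\varepsilon)$, deleting $\xi$ from the argument of $m$ changes the law by at most $\|\xi\|/L$. This has mean at most $\sqrt k/L=\eta$. The resulting vector is $\xi+[\varepsilon-m(\varepsilon+Lg)]$, and the bracket is independent of $\xi$. □

## C Sensitivity of the Calibrated Covariance

**Lemma 6 (Stable form of Cramér's theorem).** For all $k,\gamma$ there is $\eta_0\in(0,1)$ with the following property. Let $z,\xi,\omega$ take values in $\mathbb R^{k'}$, $k'\le k$. Suppose that $\xi$ and $\omega$ are independent, $\mathbb E[\xi\xi^\top]\preceq I$, some unit projection of $\xi$ is $\gamma$-non-Gaussian, and
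$$\mathbb E\|z\|^2\le8k,\qquad\mathrm{TV}(z,\xi+\omega)\le\eta_0.$$
Let $x=z+\sqrt\tau g$, with $g$ independent of $z$ and $\tau\in[1/2,1]$. Then $\mathbb E\|\mathrm{Cov}(z\mid x)-b\|_F>\eta_0$ for every constant matrix $b$.

*Proof.* Otherwise take counterexamples with $\eta_0\to0$. The laws of $z$ and $\xi$ are tight. So are those of $\xi+\omega$, and hence those of $\omega$. The matrices $b$ are bounded because $\mathbb E\|\mathrm{Cov}(z\mid x)\|_F\le8k$. Pass to a subsequence on which $k'$ is fixed and these laws, $\tau$, $b$ and the distinguished unit vector converge. In the limit, $z$ has the law of $\xi+\omega$, and a projection of $\xi$ is $\gamma$-non-Gaussian.

The densities of $x$ and their first two derivatives converge pointwise, and the limit density $p$ is positive. By (2) and Fatou's lemma, $\nabla^2\log p$ is constant. So $\xi+\omega+\sqrt\tau g$ is Gaussian. Cramér's theorem makes every projection of $\xi$ normal, a contradiction. □

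Fix $\eta=\eta_0/64$ and $L=\sqrt k/\eta$. Let $V$ have dimension $k'\le k$, and let $U\in\mathbb R^{d\times k'}$ contain an orthonormal basis of $V$. Define
$$z=U^\top u',\qquad h_j=U^\top m_j,\qquad q_j=U^\top Q_jU,\qquad s_j=U^\top S_jU.$$
A level-$j$ function without an argument is evaluated at $y_j$.

Since $X_j$ is among its own features, (3) and (6) give
$$\|\ell(X_j)\|_p\le\|\ell(X)\|_p+1 \tag{7}$$
for every functional $\ell$ of norm at most one and even $p\le r$. By Lemma 5, the entries of $h_j$ and $q_j$ have $L^p$ norms $O(L\sqrt p)$ and $O(L^2p)$ for even $p\le r/2$.

**Lemma 7 (A stable level).** There is $B=B(k,L)$ with the following property. If $r\ge4$, $2^r\ge n$ and the run is good, then for every such $V$ some $j\in\{n+1,\dots,2n\}$ satisfies
$$\mathbb E\|h_j-\bar h_{j-1}(y_j)\|^2+\mathbb E\|q_j-h_jh_j^\top-\bar s_{j-1}(y_j)\|_F\le B/\sqrt n. \tag{8}$$

*Proof.* Implicit constants depend only on $k$ and $L$.

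**Step 1: Small increments.** Let $\|\ell\|\le1$. Use (5), calibration at level $j$, (5) again, and calibration at level $j-1$:
$$\begin{aligned}\mathbb E[\ell(X_j)\ell(X_{j-1})]&=\mathbb E[\ell(X_j)\,\ell(\bar X_{j-1}(y_j))]\\&=\mathbb E[\ell(X)\ell(X_{j-1})]+O(\theta)=\mathbb E\,\ell(X_{j-1})^2+O(\theta).\end{aligned}$$
Hence $\mathbb E\,\ell(X_j-X_{j-1})^2=\mathbb E\,\ell(X_j)^2-\mathbb E\,\ell(X_{j-1})^2+O(\theta)$. Sum over $j$ and over the entries of $h_j$ and $q_j$. By (7) and $n\theta\le1$, the sum is $O(1)$. So for some $j$,
$$\mathbb E\|h_j-h_{j-1}\|^2+\mathbb E\|q_j-q_{j-1}\|_F^2=O(1/n). \tag{9}$$

**Step 2: The negative eigenvalues.** Drop the subscript $j-1$ from $m,Q,\Sigma,P^\pm$, and let $c$ be a column of $U$. We have
$$(u'-m)(u'-m)^\top-\Sigma=(u'u'^\top-Q)-(u'-m)m^\top-m(u'-m)^\top.$$
Let $P,P'\in\{I,P^+,P^-\}$ and contract this identity with $Pc$ and $P'c$. In coordinates, the right side is a sum of $3d^2$ terms covered by (3). Therefore
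$$\mathbb E[\langle Pc,u'-m\rangle\langle P'c,u'-m\rangle]=\mathbb E[c^\top P\Sigma P'c]+O(1/n). \tag{10}$$
For $P=P'=P^-$, the left side is nonnegative while $c^\top\Sigma P^-c\le0$. Thus $\mathbb E|c^\top\Sigma P^-c|=O(1/n)$.

**Step 3: The large eigenvalues.** Put $e=\mathbb E[c^\top\Sigma P^+c]$ and $\psi=\langle P^+c,\tilde u_j-m\rangle$. The noise $g_j$ in $\tilde u_j$ is independent of $(u',y_{j-1})$, and $nP^+\preceq\Sigma P^+$. So (10) gives
$$\mathbb E[\langle c,u'-m\rangle\psi]=e+O(1/n),$$
$$\mathbb E\psi^2=e+n\,\mathbb E\|P^+c\|^2+O(1/n)\le2e+O(1/n).$$
By (4), $\mathbb E[\psi\mid u',y_j]=\langle c,\Psi_j(y_j)\rangle$. Calibration at level $j$ then gives $|\mathbb E[\langle c,u'-m_j\rangle\psi]|\le\theta$. Subtracting,
$$e=\mathbb E[\langle c,m_j-m\rangle\psi]+O(1/n)\le\mathbb E\langle c,m_j-m\rangle^2+\tfrac14\mathbb E\psi^2+O(1/n).$$
Together with (9), this yields $e=O(1/n)$.

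**Step 4: Conclusion.** The matrices $\Sigma P^+$ and $\Sigma P^-$ are semidefinite, so the norms of their compressions to $V$ are bounded by their absolute traces. Steps 2 and 3 give
$$\mathbb E\|q_{j-1}-h_{j-1}h_{j-1}^\top-s_{j-1}\|_F=O(1/n).$$
By (7), (9) and Cauchy–Schwarz, $\mathbb E\|q_j-h_jh_j^\top-s_{j-1}\|_F=O(n^{-1/2})$. Apply Jensen's inequality conditionally on $y_j$ to this bound and to (9). This proves (8). □

Fix $n$ with $4B/\sqrt n\le\eta_0$. Only the degree remains to be chosen.

**Lemma 8 (Sensitivity).** There is $r=r(k,\gamma)$ with the following property. Let $u$ satisfy (1), let the run be good, and let $V$ be a partial $(\gamma,\eta)$-program subspace of $u$ of dimension at most $k$. Then some $j\in\{n+1,\dots,2n\}$ and some unit $c\in V$ satisfy
$$\mathbb E\|\partial_c\bar S_{j-1}(y_j)\|\ge1/r.$$

*Proof.* Suppose there is a counterexample for every large $r$. The dimension $d$, the law and the predictors may vary with $r$. Take $j$ from Lemma 7, and pass to a subsequence on which $j$ and $k'=\dim V$ are fixed.

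**Step 1: Restriction to a slice.** Put $x=U^\top y_j$ and $y^\perp=y_j-Ux$. Define random functions of $t\in\mathbb R^{k'}$ by
$$\mathsf h(t)=\bar h_{j-1}(y^\perp+Ut),\qquad\mathsf s(t)=\bar s_{j-1}(y^\perp+Ut),$$
and write $J=(\mathsf h,\mathsf s)$. These are Gaussian averages of bounded functions, so they extend to entire functions on $\mathbb C^{k'}$. The pair $J$ depends only on $y^\perp$. Hence $x-z\sim\mathcal N(0,(n/j)I)$ is independent of $(z,J)$.

For a multi-index $\nu$, (5), conditional Cauchy–Schwarz and (7) give
$$\|\partial^\nu\mathsf h(x)\|_p+\|\partial^\nu\mathsf s(x)\|_p\le B'\sigma_j^{-|\nu|}\sqrt{\nu!}\,\sqrt p \tag{11}$$
for even $p\le r/2$, with $B'$ independent of $r$. Summing the Taylor series at $x$ bounds the expected supremum of $J$ on each polydisc centered at $x$, uniformly in $r$. The laws of $x$ are tight. By Montel's theorem, the laws of $J$ are therefore tight in the Polish space of entire maps with locally uniform convergence.

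Pass to a subsequence on which $(z,x,h_j,q_j,J)$ converges in law, and call the limit $(z,x,h,q,J)$. The independence of $x-z$ from $(z,J)$ is preserved. So are (8) and $\mathbb E\|z\|^2\le2k$, by Fatou's lemma.

**Step 2: Calibration becomes exact.** The entries of $x$, $\partial^\nu\mathsf h(x)$ and $\partial^\nu\mathsf s(x)$ are continuous functions of $(x,J)$. Before the limit, for $|\nu|\le r$, they are functionals of norm at most one of the level-$j$ features. All fixed moments are bounded along the sequence. Thus (3) passes to the limit: $z-h$ and $zz^\top-q$ are orthogonal to every polynomial in these entries.

The entries generate $\sigma(x,J)$, because an entire function is determined by its Taylor series. Each finite subfamily has an exponential moment, by Lemma 5 and (11). Polynomials in them are therefore dense in $L^2(\sigma(x,J))$. It follows that
$$\mathbb E[z\mid x,J]=\mathbb E[h\mid x,J],\qquad\mathbb E[zz^\top\mid x,J]=\mathbb E[q\mid x,J],$$
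and so
$$\mathrm{Cov}(z\mid x,J)=\mathbb E[q-hh^\top\mid x,J]+\mathrm{Cov}(h\mid x,J).$$
The last term has expected Frobenius norm at most $\mathbb E\|h-\mathsf h(x)\|^2$.

Since the instances are counterexamples, $\nabla\mathsf s(x)=0$ almost surely in the limit. Given $J$, the variable $x$ has a positive density. Thus $\mathsf s$ is a constant function, with a value $b(J)$. Now (8) gives
$$\mathbb E\|\mathrm{Cov}(z\mid x,J)-b(J)\|_F\le\eta_0/4. \tag{12}$$

**Step 3: The summand survives conditioning.** Return to the sequence, and write $\xi$ in the basis $U$. By Lemma 5(b), $u'$ is within total variation $3\eta$ of $U\xi+\varepsilon'$, with $\varepsilon'$ independent of $\xi$. The term $U\xi$ does not affect $y^\perp$. Hence
$$\mathrm{TV}\big((z,J),(\xi+\omega,J')\big)\le3\eta$$
for some pair $(\omega,J')$ independent of $\xi$.

Choose a compact set that contains $(z,J)$ with probability at least $1-\eta$ for every $r$. Also $\Pr(\|\xi\|>L)\le\eta$. It follows that $(\omega,J')$ lies in a fixed compact set with probability at least $1-5\eta$. Replace the pair by zero outside that set. It is now tight and still independent of $\xi$, and the total variation is at most $8\eta$.

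Take a further subsequence on which the laws of $\xi$ and $(\omega,J')$, and the distinguished unit vector, converge. Total variation is lower semicontinuous under weak convergence, so the bound $8\eta$ holds in the limit. The limit $\xi$ satisfies the conditions in Lemma 6.

Let $\mu_J$ be a version of the conditional law of $\omega$ given $J'$, evaluated at $J$. The marginal laws of $J$ and $J'$ differ by at most $8\eta$. The triangle inequality therefore gives
$$\mathbb E\,\mathrm{TV}\big(\mathcal L(z\mid J),\ \mathcal L(\xi)*\mu_J\big)\le16\eta=\eta_0/4. \tag{13}$$

**Step 4: Contradiction.** Apply Markov's inequality to (12), (13) and $\mathbb E\|z\|^2\le2k$. With probability at least $1/4$ over $J$, the conditional law of $z$ satisfies the hypotheses of Lemma 6, while its posterior covariance is within $\eta_0$ of $b(J)$ in expectation. This contradicts Lemma 6. □

## D Proof of Theorem 1 (List recovery under a variance bound)

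We use the matrix Gaussian series inequality (Tropp, 2015, Theorem 4.1.1). For symmetric $d\times d$ matrices $H_i$, write $H(x)=\sum_i\langle x,e_i\rangle H_i$. Then
$$\mathbb E\|H(g)\|\le\sqrt{2\log(2d)}\,\Big\|\sum_iH_i^2\Big\|^{1/2}. \tag{14}$$

**Lemma 9 (One correlated direction).** For all $k,\gamma$ there are $\eta,\delta>0$ and $C<\infty$ such that Steps 1–4 cost at most $d^C$ and have the following guarantee. If $u$ satisfies (1) and $V$ is a partial $(\gamma,\eta)$-program subspace of dimension at most $k$, then
$$\Pr(\|P_Vw\|\ge\delta)\ge d^{-C}.$$

*Proof.* Use the parameters of Appendix C. With probability at least $1/(2n)$, the run is good and Step 4 selects the level given by Lemma 8. Condition on this event and on the trained predictors, and let $c\in V$ be the corresponding unit vector.

By (5), $H_i=n^{-1}\mathbb E_g[S_{j-1}(y_j+\sigma_jg)\langle g,e_i\rangle]$. Bessel's inequality and $\|S_{j-1}\|\le n$ give $\sum_i\|H_iv\|^2\le1$ for every unit $v$ and every $y_j$. In particular, $\|H(c)\|\le1$.

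Since $\sigma_j\ge1/(2\sqrt n)$, Lemma 8 gives $\mathbb E\|H(c)\|\ge4\beta$, where $\beta=1/(8n^{3/2}r)$. Hence $\|H(c)\|\ge2\beta$ with probability at least $2\beta$ over $y_j$. Polynomially many Monte Carlo draws give $\sum_i\|\hat H_i-H_i\|_F^2\le\beta^2$ with probability at least $1/2$. On these events,
$$\|\hat H(c)\|\ge\beta,\qquad\sum_i\hat H_i^2\preceq4I.$$

Write the contraction vector as $g=\lambda c+g^\perp$, with independent parts. Put $\Lambda=6\sqrt{\log(2d)}$. By Jensen's inequality, (14) and Markov's inequality, $\|\hat H(g^\perp)\|\le\Lambda$ with probability at least $1/2$. Independently, $\lambda\ge4\Lambda/\beta$ with probability at least $d^{-O(1/\beta^2)}$. When both occur, the eigenvector $v$ satisfies
$$\lambda\,|v^\top\hat H(c)v|\ge\|\hat H(g)\|-\Lambda\ge\lambda\beta-2\Lambda\ge\lambda\beta/2.$$
The vector $(v^\top\hat H_iv)_i$ has norm at most $2$, and its inner product with $c$ is $v^\top\hat H(c)v$. Thus $|\langle c,w\rangle|\ge\beta/4$, and we take $\delta=\beta/4$. □

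*Proof of Theorem 1.* Let $\eta',\delta,C'$ be the constants of Lemma 9 for $k$ and $\gamma'=\alpha\gamma/8$. Run Steps 1–4 with the corresponding parameters, and set
$$\eta=\eta'/2,\qquad\lambda_0=\min\{\alpha/4,\ \eta'/(2\sqrt k)\},\qquad T=\lceil k/(\lambda_0\delta)^2\rceil+1.$$
Fix a $k$-dimensional $(\gamma,\eta)$-program subspace $V$, with signal $\xi$.

**Step 1: Progress in one round.** Let $\Pi=I-P_W$. The input $u_W=(\Pi u+g)/\sqrt2$ satisfies (1). Suppose $\|\Pi P_V\|>\alpha/4$. Take a singular value decomposition $\Pi P_V=\sum_{i\le k}\lambda_iv_i'v_i^\top$, with $v_i\in V$ and $\lambda_1$ largest. Let $V'$ be the span of the $v_i'$ with $\lambda_i>\lambda_0$.

Write $\Pi\xi=\xi'+\xi''$, where $\xi'=P_{V'}\Pi\xi$. Then $\mathbb E\|\xi''\|\le\lambda_0\sqrt k\le\eta'/2$. Because $u_W$ contains a fresh Gaussian, deleting $\xi''$ costs at most $\eta'/2$ in total variation. Thus
$$\mathrm{TV}\big(u_W,\ (\xi'+\Pi\varepsilon+g)/\sqrt2\big)\le\eta'.$$
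Moreover, $\langle v_1',\xi'/\sqrt2\rangle=(\lambda_1/\sqrt2)\langle v_1,\xi\rangle$ is $\gamma'$-non-Gaussian. So $V'$ is a partial $(\gamma',\eta')$-program subspace of $u_W$.

With probability at least $d^{-C'}$, Lemma 9 gives $\|P_{V'}w\|\ge\delta$. Adding $w$ to $W$ then increases $\|P_VP_W\|_F^2$ by
$$\frac{\|P_V\Pi w\|^2}{\|\Pi w\|^2}\ge\sum_i\lambda_i^2\langle v_i',w\rangle^2\ge\lambda_0^2\delta^2.$$

**Step 2: One run.** The quantity $\|P_VP_W\|_F^2$ never exceeds $k$. Hence, with probability at least $d^{-C'T}$, the final subspace satisfies $\|(I-P_W)P_V\|\le\alpha/4$. In that case $P_WV$ has dimension $k$ and lies within distance $\alpha/4$ of $V$.

Since $\dim W\le T$, a uniformly random $k$-dimensional subspace of $W$ is within $\alpha/12$ of $P_WV$ with probability bounded below independently of $d$. So one run returns a subspace within $\alpha/3$ of $V$ with probability at least $\pi=d^{-C''}$. The constant $C''$ does not depend on $V$.

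**Step 3: All program subspaces.** Consider a family of $k$-dimensional $(\gamma,\eta)$-program subspaces at pairwise distance greater than $2\alpha/3$. Their success events are disjoint, so the family has at most $1/\pi$ members. Choose a maximal such family. After $\lceil\pi^{-1}(d+\log\pi^{-1})\rceil$ independent runs, every member has been approximated within $\alpha/3$, except with probability at most $e^{-d}$. By maximality, every $k$-dimensional $(\gamma,\eta)$-program subspace is then within $\alpha$ of the list. □

## E Proof of Corollary 2 (Selection from few paired subjects)

Apply Theorem 1 in each environment with accuracy $t$, to be chosen. For every pair of listed subspaces, with orthonormal bases $U_1,U_2$, estimate $U_1^\top MU_2$ from the paired subjects.

For unit $v_1,v_2$, independence and centering give
$$\mathbb E[\langle v_1,u_1\rangle^2\langle v_2,u_2\rangle^2]\le\kappa+3.$$
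There are polynomially many entries to estimate. Median-of-means estimates from $O(\log d)$ pairs therefore have Frobenius error at most $t$ for all pairs of subspaces, with probability at least $0.95$. Select the pair whose estimate $\hat G$ has largest Frobenius norm. Return these subspaces and $\hat M=U_1\hat GU_2^\top$. The total failure probability is at most $2e^{-2}+0.05<1/3$.

We have $M=P_{V_1}MP_{V_2}$ and $\|M\|_F\le\sqrt k$. Some listed pair approximates both $V_e$ within $t$, and its compression of $M$ has norm at least $\|M\|_F-2t\sqrt k$. So the selected projections $P_1,P_2$ satisfy $\|P_1MP_2\|_F\ge\|M\|_F-4t\sqrt k$. By Pythagoras,
$$\|M-P_1MP_2\|_F^2=\|M\|_F^2-\|P_1MP_2\|_F^2\le8kt.$$
Hence $\|\hat M-M\|_F\le\sqrt{8kt}+t$.

A $\gamma$-non-Gaussian variable has standard deviation at least $\gamma$, since point masses count as normal. Thus $G_e=A_eD\,\mathrm{Cov}(a)^{1/2}$ has $k$th singular value at least $\gamma$. The $k$th singular value of $M=G_1G_2^\top$ is then at least $\gamma^2$. It follows that
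$$\gamma^2\,\mathrm{dist}(\hat V_1,V_1)\le\|(I-P_1)M\|\le\sqrt{8kt},$$
and likewise for $\hat V_2$. Taking $t$ small in terms of $k,\gamma,\alpha$ completes the proof. □

## F Proof of Proposition 3 (Necessary list size)

**Step 1: Extracting an exponential summand.** Let $p$ be a Lipschitz probability density on $\mathbb R^d$, and let $c$ be a unit vector with $\lambda|\partial_cp|\le p$ almost everywhere. Then $p+\lambda\partial_cp$ is a probability density. Its characteristic function at $t$ is $1-i\lambda\langle c,t\rangle$ times that of $p$. If $Z$ is standard exponential, then $\lambda Zc$ has characteristic function $(1-i\lambda\langle c,t\rangle)^{-1}$. After a shift, $p$ is therefore the law of
$$\lambda(Z-1)c+\varepsilon$$
for some $\varepsilon$ independent of $Z$.

Let $\gamma_0>0$ be the distance of $Z-1$ from the normal laws. For $\lambda\le1$, the vector $c$ spans a $(\lambda\gamma_0,0)$-program line. When $p\propto e^{-\|x\|}$, this applies to every $c$ with $\lambda=1$, as stated in Section 4.

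**Step 2: Many separated directions.** For the product Laplace density $p(x)\propto e^{-\sqrt2\sum_i|x_i|}$, we have $|\partial_cp|\le\sqrt2\sum_i|c_i|\,p$. Step 1 therefore applies with $\lambda=1/\sqrt{2s}$ to $c=\mathbf 1_A/\sqrt s$, for every $s$-element set $A\subset\{1,\dots,d\}$.

A given $A$ shares more than $s/2$ elements with at most $2^sd^{s/2}$ such sets. Greedy selection gives at least
$$\binom ds\Big/\big(2^sd^{s/2}\big)\ge d^{s/2}/(2s)^s$$
sets with pairwise intersections of size at most $s/2$. The corresponding unit vectors have inner products in $[0,1/2]$, so their lines are at distance at least $\sqrt3/2$.

For $\alpha\le0.4$, one listed line can approximate at most one of them. Letting $d\to\infty$ gives $C\ge s/2$ whenever $\gamma\le\gamma_0/\sqrt{2s}$. □
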